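# Finite-Horizon Quickest Change Detection: The Optimal Latency up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Quickest change detection over a horizon $T$ is considered, with a false alarm probability of at most $\delta_{\mathrm F}$ and with delay measured by its worst-case $(1-\delta_{\mathrm D})$-quantile, the *latency*. Huang and Veeravalli showed that the optimal latency has order $\log T$. Here it is determined up to an additive constant. For known distributions and a known horizon, the optimum over randomized detectors is

$$\frac{\log T}{D}+Q^{-1}\Big(\frac{\delta_{\mathrm D}}{1-\delta_{\mathrm F}}\Big)\sqrt{\frac{V\log T}{D^3}}+O(1),$$

where $D$ and $V$ are the post-change mean and variance of the log-likelihood ratio and $Q$ is the standard normal tail. An unknown horizon is shown to add $(\log\log T)/D$. If the distributions are only known to be sub-Gaussian with different means, the worst-case latency exceeds that of the known Gaussian pair by a further $(\log\log T)/D$. Neither cost can be avoided outside a small set of horizons and mean shifts. Matching bounds are also obtained for levels that decay polynomially in $T$.

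## 1. Introduction

A quickest change detection (QCD) procedure watches a stream whose distribution switches at an unknown time. It should raise an alarm soon after the switch and rarely before it. The classical theory mostly expresses these requirements through expectations (see Lai, 1998). Restarting algorithms for piecewise stationary bandits need guarantees in probability instead (Besson et al., 2022).

For this purpose Huang and Veeravalli (2025), cited below as HV, proposed minimizing the latency under a bound on the false alarm probability over a horizon $T$. They proved the lower bound $(1/K+o(1))\log T$, where $K>D$ is the Rényi divergence of order two. They also gave tests with latency $O(\log T)$, both for known distributions and for unknown sub-Gaussian ones. They suggested that the lower bound is loose because it allows the detector to know $T$, and they asked for tighter bounds and better nonparametric tests.

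The leading constant $1/D$ is by now understood. It appears in Lai (1998) and, for frame synchronization, in Chandar, Tchamkerten and Wornell (2008). Under a false alarm probability constraint, Saha and Ramdas (2026) give first-order bounds for unknown distributions, including sub-Gaussian ones. Bhattacharyya and Ramdas (2026) attain the constant $1/D$ without knowing either distribution and prove it optimal. In related problems, Tajer and Heydari (2026) study detection within a deadline under a mean time to false alarm constraint, and Li and Tchamkerten (2017) obtain square-root terms for asynchronous communication. To our knowledge, none of this work determines the latency beyond first order, and at first order the costs of not knowing the horizon or the distributions are invisible.

In this work we prove lower and upper bounds that differ by a constant. At fixed levels both have the form

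$$\frac{\log T}{D}+Q^{-1}\Big(\frac{\delta_{\mathrm D}}{1-\delta_{\mathrm F}}\Big)\sqrt{\frac{V\log T}{D^3}}+j\,\frac{\log\log T}{D}+O(1),$$

with $j$ as follows.

| | Known horizon | Unknown horizon |
|---|---|---|
| Known distributions | $j=0$ | $j=1$ |
| Unknown sub-Gaussian distributions | $j=1$ | $j=2$ |

The coefficient $1$ for an unknown mean shift is twice the classical coefficient $1/2$ for expected stopping times (Pollak, 1978). The reason is that an interval of shifts produces about $\log T$ different deadlines, and each deadline needs its own share of the false alarm probability.

Section 2 sets up the problem. Section 3 states the lower bounds, and Section 4 constructs detectors that attain them. Section 5 compares the results with those of HV, and Section 6 concludes. The proofs are in the appendices.

## 2. Problem Formulation

Write $[k,n]=\{k,\dots,n\}$ and $[n]=[1,n]$. The observations $X_1,X_2,\dots$ are independent, with density $f_0$ before the change-point $\nu$ and density $f_1$ from $\nu$ onward. Their law is $\mathbb P_\nu$, or $\mathbb P_\infty$ if there is no change. We assume $\nu>m$, where the pre-change window $m$ is zero when the distributions are known.

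A detector is a stopping time $\tau\ge1$, which may use independent randomization. Its latency, as defined by HV, is

$$\ell_T=\min\{d\in[T]:\ \mathbb P_\nu(\tau\ge\nu+d)\le\delta_{\mathrm D}\ \text{ for all }\nu\in[m+1,T-d]\}.\tag{1}$$

The condition in (1) then holds for every $d\ge\ell_T$. We call $\tau$ *feasible* if $\mathbb P_\infty(\tau\le T)\le\delta_{\mathrm F}$. We call it *horizon-free* if it is feasible for all $T$, that is, if $\mathbb P_\infty(\tau<\infty)\le\delta_{\mathrm F}$.

**Known distributions.** The laws $f_0\ne f_1$ are mutually absolutely continuous, and $Z=\log(f_1(X)/f_0(X))$ satisfies $\mathbb E_{f_1}|Z|^3<\infty$. This moment condition is weaker than HV's assumption $K=\log\mathbb E_{f_1}e^Z<\infty$. Put

$$D=\mathbb E_{f_1}Z,\qquad V=\operatorname{Var}_{f_1}Z,\qquad \psi(\theta)=\log\mathbb E_{f_0}e^{\theta Z}\quad(0\le\theta\le1).$$

Then $D,V>0$, and $\psi$ is continuous and strictly convex with $\psi(0)=\psi(1)=0$.

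**Unknown distributions.** The observations are real. The law $f_i$ has mean $\mu_i$ and is $\sigma^2$-sub-Gaussian, meaning that $\mathbb E_{f_i}e^{t(X-\mu_i)}\le e^{\sigma^2t^2/2}$ for all $t$. Only $\sigma$ is known. The change-gap is $\Delta=|\mu_1-\mu_0|>0$. In this setting $D,V,\psi$ denote the Gaussian values

$$D=\frac{\Delta^2}{2\sigma^2},\qquad V=2D,\qquad\psi(\theta)=-\theta(1-\theta)D.$$

Let $L=\log T$, and let $\varphi$ be the standard normal density. We consider two regimes.

**Fixed levels.** Here $\delta_{\mathrm F},\delta_{\mathrm D}>0$ are fixed and $\delta_{\mathrm F}+\delta_{\mathrm D}<1$. Put $\varepsilon=\delta_{\mathrm D}/(1-\delta_{\mathrm F})$, $z=Q^{-1}(\varepsilon)$, and

$$\Gamma(b)=\frac bD+z\sqrt{\frac{Vb}{D^3}},\qquad \Psi_j(T)=\Gamma(L)+j\,\frac{\log L}{D}.\tag{2}$$

For fixed $x$ we have $\Gamma(L+j\log L+x)=\Psi_j(T)+x/D+o(1)$.

**Decreasing levels.** Here $\delta_{\mathrm F}=T^{-p}$ and $\delta_{\mathrm D}=T^{-q}$ with $p,q>0$, as in bandit applications. Let $h(\theta)=(1-\theta)(1+p)+\theta q$. The ratio $h/|\psi|$ attains its minimum $\omega$ over $(0,1)$ at a point $\gamma$, which is unique by strict convexity. Put

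$$\Xi_j(T)=\omega L+\frac{j(1-\gamma)-1/2}{|\psi(\gamma)|}\log L.\tag{3}$$

For the Gaussian values, $\gamma=\sqrt{1+p}/(\sqrt{1+p}+\sqrt q)$, and a Taylor expansion gives

$$\Xi_1(T)=\frac{\sigma^2}{\Delta^2}\Big(\sqrt{2(1+p)L+\log L}+\sqrt{2qL-\log L}\Big)^2+o(1).\tag{4}$$

## 3. Universal Lower Bounds on Latency

Let $\mathcal H_N=\{2^{N+1},2^{N+2},\dots,2^{2N}\}$. In the next two theorems, neither the constant $C$ nor the meaning of "large" depends on the detector.

**Theorem 1 (Lower bounds for known distributions).** *For every $\alpha>0$ there is a constant $C$ such that the following hold for all large $T$ and $N$.*

*(a) At fixed levels, every feasible detector has $\ell_T\ge\Psi_0(T)-C$.*

*(b) At fixed levels, every horizon-free detector has $\ell_T\ge\Psi_1(T)-C$ for all but at most $\alpha N$ of the $N$ horizons $T\in\mathcal H_N$.*

*(c) At decreasing levels, every feasible detector has $\ell_T\ge\Xi_0(T)-C$.*

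The next theorem applies even to a detector that knows $f_0$, knows that $f_1$ is Gaussian, and lacks only the gap. For a set of gaps, $|\cdot|$ denotes Lebesgue measure.

**Theorem 2 (Lower bounds for an unknown change-gap).** *Let $f_0=\mathcal N(0,\sigma^2)$ and $f_1=\mathcal N(\Delta,\sigma^2)$, and consider detectors that do not depend on $\Delta$. For every compact interval $J\subset(0,\infty)$ and every $\alpha>0$ there is a constant $C$ such that the following hold for all large $T$ and $N$, provided $m\le T/2$ for the horizons involved.*

*(a) At fixed levels, every feasible detector has $|\{\Delta\in J:\ell_T<\Psi_1(T)-C\}|\le\alpha$.*

*(b) At fixed levels, every horizon-free detector has*

$$\frac1N\sum_{T\in\mathcal H_N}|\{\Delta\in J:\ell_T<\Psi_2(T)-C\}|\le\alpha.$$

*In particular, for fixed $m$, $\limsup_{T\to\infty}(\ell_T-\Psi_2(T))>-\infty$ for almost every $\Delta>0$.*

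*(c) At decreasing levels, every feasible detector has $|\{\Delta\in J:\ell_T<\Xi_1(T)-C\}|\le\alpha$.*

**Remark 1.** Exceptional sets are necessary, as in Rissanen's (1984) bound for universal coding. By Theorem 3(a) below, a detector tuned to one horizon and one gap attains $\Psi_0(T)+O(1)$ there.

Both theorems follow from one nonasymptotic inequality. Let $\mathcal I$ be a finite set of integer intervals in $[H]$. Attach to each $I\in\mathcal I$ a post-change density $f_I\ll f_0$, an event $E_I$ determined by $(X_i)_{i\in I}$, and a positive random variable $Y_I$. Let $\mathbb P_I$ be the law under a change to $f_I$ at time $\min I$, and define

$$R_I=\prod_{i\in I}\frac{f_I(X_i)}{f_0(X_i)},\qquad W_I=\sum_{I'\in\mathcal I:\ I'\cap I\ne\emptyset}\frac{Y_{I'}}{Y_I},\qquad M_I=\mathbb E_\infty[W_IR_I^2;\,E_I].$$

**Lemma 1.** *Suppose that $\mathbb P_\infty(\tau\le H)\le\delta_{\mathrm F}$. Suppose also that $\mathbb P_I(\tau>\max I)\le\delta_{\mathrm D}$ and $\mathbb P_I(E_I)\ge\pi$ for all $I\in\mathcal I$, where $(1-\delta_{\mathrm F})\pi>\delta_{\mathrm D}$. Then*

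$$\sum_{I\in\mathcal I}\frac1{M_I}\le\frac{\delta_{\mathrm F}}{(\pi-\delta_{\mathrm D})\big((1-\delta_{\mathrm F})\pi-\delta_{\mathrm D}\big)}.\tag{5}$$

Truncating the change of measure to $E_I$ follows Lai (1998) and HV. Dividing by a sum over overlapping intervals is related to the union bound of de Caen (1997) and the identity of Siegmund and Yakir (2000). It lets us count all intervals, where HV count only disjoint ones. Lemma 1 and Theorems 1 and 2 are proved in Appendices A–C.

## 4. Candidate Change Detectors

In (1), an alarm before the change does not count as late. At fixed levels an optimal detector must therefore use nearly all of its false alarm probability early. This is not straightforward when $f_0$ is unknown, because the amount already used depends on $f_0$. We estimate that amount by rerunning the detector on later data.

Let $B_n$, $n>t_0$, be alarm events, with $B_n$ determined by $X_1,\dots,X_n$. Suppose that for every $f_0$ under consideration,

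$$\sum_{n>t}\mathbb P_\infty(B_n)\le\frac{A}{\sqrt{\log t}}\qquad(t\ge t_0).\tag{6}$$

Define

$$t_{i+1}=t_i^2,\qquad e_i=\frac{A+(1-\delta_{\mathrm F})^{-1}}{\sqrt{\log t_i}},\qquad s_i=1-\delta_{\mathrm F}+\sum_{k\ge i}e_k,$$

and take the integer $t_0\ge3$ large enough that $s_0\le1$. The *calibrated test* based on $(B_n)$ is defined recursively.

1. It does not stop at times $n\le t_0$. At a time $n>t_0$ it stops if $B_n$ occurs.
2. At each time $t_{i+1}$, $i\ge0$, it cuts $X_{t_i+1},\dots,X_{t_{i+1}}$ into $t_i-1$ blocks of length $t_i$. It runs its own first $t_i$ steps on each block, with fresh randomization. If $\hat a_i$ is the fraction of runs without an alarm, it stops with probability $1-s_i/\max\{s_i,\hat a_i\}$.

**Lemma 2.** *For every $f_0$ satisfying (6), the calibrated test has $\mathbb P_\infty(\tau<\infty)\le\delta_{\mathrm F}$ and*

$$\mathbb P_\infty(\tau>t)\le1-\delta_{\mathrm F}+\frac{10\big(A+(1-\delta_{\mathrm F})^{-1}\big)}{\sqrt{\log t}}\qquad(t\ge t_1).$$

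The proof is in Appendix D. At fixed levels we use the thresholds below, with $j=0$ for known distributions and $j=1$ for unknown ones:

$$b_n=\log n+(j+1)\log\log n\qquad\text{(unknown horizon)},\tag{7}$$

$$b_n=\min\{\log n+(j+1)\log\log n,\ L+j\log L\}\qquad\text{(known horizon)}.\tag{8}$$

With (8), we set $B_n=\emptyset$ for $n>T$.

### 4.1. Known Pre- and Post-Change Distributions

Let $S_I=\sum_{i\in I}\log(f_1(X_i)/f_0(X_i))$. We use a moving-sum test (Lai, 1995; Egea-Roca et al., 2018) with a growing window:

$$B_n=\{S_{[n-w_n+1,n]}>b_n\},\qquad w_n=\lceil\Gamma(b_n)+y\rceil.\tag{9}$$

**Theorem 3 (Moving-sum tests).** *There are constants $y,A,t_0,C$ such that the following hold for all large $T$.*

*(a) At fixed levels, the calibrated test based on (8) and (9) is feasible and has $\ell_T\le\Psi_0(T)+C$.*

*(b) At fixed levels, the calibrated test based on (7) and (9) is horizon-free and has $\ell_T\le\Psi_1(T)+C$.*

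*(c) At decreasing levels, let $d=\lceil\Xi_0(T)+y\rceil$. The test $\inf\{n\ge d:S_{[n-d+1,n]}>(1+p-q)L\}$ is feasible and has $\ell_T\le d$.*

The proof is in Appendix E. Each part matches the corresponding part of Theorem 1.

### 4.2. Unknown Pre- and Post-Change Distributions

Let $\hat\mu_{k:n}$ be the average of $X_k,\dots,X_n$. The Gaussian generalized likelihood ratio (GLR) statistic for a change affecting the last $w$ observations is

$$G_{n,w}=\frac{(n-w)w}{2\sigma^2n}\big(\hat\mu_{n-w+1:n}-\hat\mu_{1:n-w}\big)^2.$$

HV compare its maximum over $w$ with a single threshold. We limit the window, as in Lai (1998), and penalize its length, in the spirit of Dümbgen and Spokoiny (2001):

$$B_n=\Big\{G_{n,w}\ge b_n+\frac w{b_n}+\frac{b_n^2}{w^2}\ \text{ for some integer }w\text{ with }\sqrt{b_n}\le w\le\min\{b_n^2,n/2\}\Big\}.\tag{10}$$

The Chernoff bound is too weak here, since it would lose a multiple of $\log\log T$ in latency. We need the factor $1/u$ of the Gaussian tail. Talagrand (1995) restored this factor for bounded variables. The next lemma does so uniformly over the sub-Gaussian class.

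**Lemma 3.** *There is an absolute constant $A_0\ge1$ with the following property. Let $1\le w\le k$ and $n=k+w$. Let $\xi_1,\dots,\xi_n$ be independent, centered and $1$-sub-Gaussian, with the last $w$ identically distributed. Then, with bars denoting averages, for all $u>0$,*

$$\mathbb P\Big(\sqrt{kw/n}\,\big|\bar\xi_{k+1:n}-\bar\xi_{1:k}\big|\ge u\Big)\le\frac{A_0}{u}\exp\Big(-\frac{u^2}2+\frac{A_0u^2}{w}\Big).$$

**Theorem 4 (Penalized GLR tests).** *In (a) and (b), assume $\delta_{\mathrm F}+2\delta_{\mathrm D}<1$. One can choose $A,t_0$ depending only on $\delta_{\mathrm F}$, and $x$ depending only on $p$, with the following property. For every compact $J\subset(0,\infty)$ there is a constant $C$ such that the statements below hold for all large $T$, uniformly over all $\sigma^2$-sub-Gaussian pairs $(f_0,f_1)$ with $\Delta\in J$.*

*(a) At fixed levels, the calibrated test based on (8) and (10) is feasible. If $m\ge C$, then $\ell_T\le\Psi_1(T)+C$.*

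*(b) At fixed levels, the calibrated test based on (7) and (10) is horizon-free. If $m\ge C$, then $\ell_T\le\Psi_2(T)+C$.*

*(c) At decreasing levels, let $b_n=pL+\min\{L,2\log n\}+\frac12\log L+x$. The test that stops when (10) first occurs is feasible. If $m\ge CL$, then $\ell_T\le\Xi_1(T)+C$.*

Lemma 3 and Theorem 4 are proved in Appendices F and G. Each part matches the corresponding part of Theorem 2. The tests do not use $\Delta$, $J$, $m$ or $\delta_{\mathrm D}$. At fixed levels a pre-change window of constant length suffices, whereas HV require one of order $\log T$.

**Remark 2.** Randomization enters only through step 2 of the calibration. Without that step, the same proofs give the fixed-level upper bounds with $z=Q^{-1}(\delta_{\mathrm D})$, by bounding $\mathbb P_\infty(\tau\ge\nu)$ by one. The tests for decreasing levels are not randomized.

## 5. Comparison of the Bounds

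We evaluate the bounds in the example of HV, where $f_0=\mathcal N(0,1)$ and $f_1=\mathcal N(1,1)$, so that $D=1/2$ and $K=V=1$. No simulations are reported. The table lists coefficients of $\log T$, and $r>1$ is the parameter of HV's CuSum threshold.

| | Fixed levels | $\delta_{\mathrm F}=\delta_{\mathrm D}=1/T$ |
|---|---|---|
| HV lower bound | $1$ | $2$ |
| HV CuSum upper bound | $2r$ | $2(1+\sqrt{2+r})^2>14.9$ |
| HV GLR upper bound, large $m$ | $30$ | $50$ |
| Theorems 1–4 | $2$ | $2(1+\sqrt2)^2\approx11.66$ |

At fixed levels the full expansion is $2L+z\sqrt{8L}+2j\log L+O(1)$, with $z\approx2.32$ when both levels equal $0.01$. Not knowing the horizon does have a cost, as HV expected, but it is only $2\log L$ here. Asymptotically, most of the slack in their lower bound comes from the constant $K$ and the absent square-root term.

## 6. Conclusions

We determined the optimal latency up to an additive constant, at fixed and at polynomially decreasing levels. At fixed levels, an unknown horizon and an unknown mean shift each cost $(\log\log T)/D$, and the two costs add. Passing from Gaussian data with a known pre-change mean to arbitrary sub-Gaussian data costs only $O(1)$ more.

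The additive constants have not been optimized and may be large. The sub-Gaussian results are optimal in the worst case for each gap, and a particular non-Gaussian pair may allow faster detection. Equally precise bounds for each such pair remain open.

## References

- Bahadur, R. R., and R. Ranga Rao (1960). On deviations of the sample mean. *Ann. Math. Statist.* 31.
- Besson, L., E. Kaufmann, O.-A. Maillard, and J. Seznec (2022). Efficient change-point detection for tackling piecewise-stationary bandits. *J. Mach. Learn. Res.* 23.
- Bhattacharyya, S., and A. Ramdas (2026). Optimal distribution-free sequential change detection with conformal martingales. arXiv:2609.27179.
- Chandar, V., A. Tchamkerten, and G. Wornell (2008). Optimal sequential frame synchronization. *IEEE Trans. Inform. Theory* 54.
- de Caen, D. (1997). A lower bound on the probability of a union. *Discrete Math.* 169.
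- Dümbgen, L., and V. Spokoiny (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* 29.
- Egea-Roca, D., J. A. López-Salcedo, G. Seco-Granados, and H. V. Poor (2018). Performance bounds for finite moving average tests in transient change detection. *IEEE Trans. Signal Process.* 66.
- Huang, Y.-H., and V. V. Veeravalli (2025). Finite-horizon quickest change detection balancing latency with false alarm probability. arXiv:2511.12803.
- Lai, T. L. (1995). Sequential changepoint detection in quality control and dynamical systems. *J. Roy. Statist. Soc. B* 57.
- Lai, T. L. (1998). Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Trans. Inform. Theory* 44.
- Li, L., and A. Tchamkerten (2017). Second order asymptotics for communication under strong asynchronism. arXiv:1710.07025.
- Pollak, M. (1978). Optimality and almost optimality of mixture stopping rules. *Ann. Statist.* 6.
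- Polyanskiy, Y., H. V. Poor, and S. Verdú (2010). Channel coding rate in the finite blocklength regime. *IEEE Trans. Inform. Theory* 56.
- Rissanen, J. (1984). Universal coding, information, prediction, and estimation. *IEEE Trans. Inform. Theory* 30.
- Saha, A., and A. Ramdas (2026). Non-partitioned e-detectors for nonparametric sequential change detection. arXiv:2607.28322.
- Siegmund, D., and E. S. Venkatraman (1995). Using the generalized likelihood ratio statistic for sequential detection of a change-point. *Ann. Statist.* 23.
- Siegmund, D., and B. Yakir (2000). Tail probabilities for the null distribution of scanning statistics. *Bernoulli* 6.
- Tajer, A., and J. Heydari (2026). Probability-maximizing change detection: Finite-window optimality. arXiv:2609.02570.
- Talagrand, M. (1995). The missing factor in Hoeffding's inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 31.

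## Appendices

The only nonelementary result used is the Berry–Esseen theorem. For $d$ i.i.d. variables with variance $s^2>0$ and third absolute central moment $\rho_3$, the distribution function of the standardized sum is uniformly within $\rho_3/(s^3\sqrt d)$ of the normal one.

The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such factors. They do not depend on $T,N,\tau,\nu,t_0$, on the auxiliary constants $x,y$, on $\Delta\in J$, or on the sub-Gaussian laws. How large $T$, $N$, $\nu$ or $b$ must be may depend on $x$ and $y$.

### A. Proof of Lemma 1

Let $g(t)=\pi\,\mathbb P_\infty(\tau>t)-\delta_{\mathrm D}$. This function is nonincreasing and positive on $[0,H]$.

Fix $I\in\mathcal I$ and let $\nu=\min I$. Under $\mathbb P_I$, the event $\{\tau\ge\nu\}$ is independent of $E_I$ and has probability $\mathbb P_\infty(\tau>\nu-1)$. Therefore

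$$g(\nu-1)\le\mathbb P_I(\tau\in I,E_I)\overset{(a)}=\mathbb E_\infty[R_I;\tau\in I,E_I]\overset{(b)}\le\Big(M_I\,\mathbb E_\infty\frac{\mathbf 1\{\tau\in I\}}{W_I}\Big)^{1/2},$$

where (a) is a change of measure up to time $\max I$ and (b) is the Cauchy–Schwarz inequality. On $\{\tau\in I\}$ we have $g(\tau-1)\le g(\nu-1)$, so

$$\frac1{M_I}\le\mathbb E_\infty\frac{\mathbf 1\{\tau\in I\}}{W_I\,g(\tau-1)^2}.$$

The intervals containing a given time $t$ all meet one another. Hence $1/W_I\le Y_I/\sum_{I'\ni t}Y_{I'}$ for $I\ni t$, and $\sum_{I\ni t}1/W_I\le1$. Summing over $I$ gives

$$\sum_I\frac1{M_I}\le\sum_{t=1}^H\frac{\mathbb P_\infty(\tau=t)}{g(t-1)^2}\le\frac1\pi\sum_{t=1}^H\frac{g(t-1)-g(t)}{g(t-1)g(t)}=\frac1\pi\Big(\frac1{g(H)}-\frac1{g(0)}\Big).$$

Since $g(0)=\pi-\delta_{\mathrm D}$ and $g(H)\ge(1-\delta_{\mathrm F})\pi-\delta_{\mathrm D}$, this proves (5). ∎

We will use two consequences of (5):

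$$\sum_I\frac1{M_I}\le\frac1{\delta_{\mathrm D}\eta}\qquad\text{if }\pi=\varepsilon+\eta,\ \eta>0,\tag{A1}$$

$$\sum_I\frac1{M_I}\le\frac{6\delta_{\mathrm F}}{\pi^2}\qquad\text{if }\pi\ge4\delta_{\mathrm D},\ \delta_{\mathrm F}\le\tfrac12.\tag{A2}$$

### B. Proof of Theorem 1

**Estimates for one window.** These are standard in form (Bahadur and Ranga Rao, 1960; Polyanskiy, Poor and Verdú, 2010). Let $S_d=S_{[d]}$, and let $f_\theta=f_0e^{\theta Z-\psi(\theta)}$.

For $\theta\in\{\gamma,1\}$, the variable $Z$ has positive variance and a finite third moment under $f_\theta$. Berry–Esseen gives

$$\sup_s\mathbb P_{f_\theta}(s\le S_d\le s+1)\le C/\sqrt d\qquad(d\ge1).\tag{B1}$$

Changing measure and summing over unit intervals, we obtain for every real $b$

$$\mathbb P_{f_0}(S_d>b)=e^{d\psi(\theta)}\mathbb E_{f_\theta}[e^{-\theta S_d};S_d>b]\le Cd^{-1/2}e^{d\psi(\theta)-\theta b}.\tag{B2}$$

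At fixed levels, let $y$ be real and let $|d-\Gamma(b)-y|\le1$. For large $b$,

$$\frac{dD-b}{\sqrt{dV}}=z+\frac{y\sqrt{D^3/V}+O(1)}{\sqrt b},$$

where the $O(1)$ term is bounded independently of $y$. With $c_0=\varphi(z)\sqrt{D^3/V}$, Berry–Esseen then gives

$$\big|\mathbb P_{f_1}(S_d\le b)-\varepsilon+c_0y/\sqrt b\big|\le C/\sqrt b.\tag{B3}$$

At decreasing levels, let $b=(1+p-q)L$, $|d-\Xi_0(T)-y|\le1$ and $\lambda=e^{y\psi(\gamma)}$. By (3),

$$d^{-1/2}e^{d\psi(\gamma)}\asymp\lambda T^{-h(\gamma)}.\tag{B4}$$

The function $h+\omega\psi$ is nonnegative and vanishes at $\gamma$, so $\omega\psi'(\gamma)=1+p-q$. Thus $\mathbb E_{f_\gamma}S_d=d\psi'(\gamma)=b+o(\sqrt d)$. By Berry–Esseen, a large enough constant $C_1$ satisfies $\mathbb P_{f_\gamma}(b-C_1<S_d\le b)\ge d^{-1/2}$. Together with (B1), this yields

$$\mathbb P_{f_1}(S_d\le b)=e^{d\psi(\gamma)}\mathbb E_{f_\gamma}[e^{(1-\gamma)S_d};S_d\le b]\asymp d^{-1/2}e^{d\psi(\gamma)+(1-\gamma)b}.$$

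Substituting (B4) here and in (B2) gives

$$\mathbb P_{f_0}(S_d>b)\le C\lambda T^{-1-p},\qquad \mathbb P_{f_1}(S_d\le b)\asymp\lambda T^{-q}.\tag{B5}$$

**The second moment.** For $d\asymp L$, let

$$\mathcal I(T,d)=\{[\nu,\nu+d-1]:T/2<\nu\le T-d\}.$$

For large $T$ this family has at least $T/3$ members, all contained in $(T/2,T]$. If $\ell_T\le d$, each satisfies the delay hypothesis of Lemma 1. Take $f_I=f_1$, $E_I=\{S_I\le b\}$ and $Y_I=e^{\theta S_I/2}$, with $\theta\in\{\gamma,1\}$.

An interval $I'$ shifted from $I$ by $\pm k$, where $0\le k<d$, contributes to $M_I$ the term

$$\mathbb E_\infty\big[e^{\theta(S_I+S_{I'})/2}\,e^{(2-\theta)S_I};\,S_I\le b\big].$$

The first factor has expectation $e^{d\psi(\theta)-\kappa k}$, where $\kappa=\psi(\theta)-2\psi(\theta/2)>0$ by strict convexity. After tilting by that factor, the observations remain independent, and the $d-k$ observations in $I\cap I'$ have density $f_\theta$.

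By (B1) and conditioning on the other observations, $S_I$ then falls in any unit interval with probability at most $C/\sqrt{d-k}\le C\sqrt{(1+k)/d}$. Summing over unit intervals below $b$, and then over $k$, gives

$$M_I\le Cd^{-1/2}e^{d\psi(\theta)+(2-\theta)b}.\tag{B6}$$

**Part (a).** By (B3), there is a constant $y_0$ such that $d=\lfloor\Gamma(b)-y_0\rfloor$ satisfies $\mathbb P_{f_1}(S_d\le b)\ge\varepsilon+b^{-1/2}$ for large $b$. Take $b=L-x$ with $x>0$, and suppose $\ell_T\le d$. Then (B6) with $\theta=1$ and (A1) give

$$cT\sqrt L\,e^{-b}\le C\sqrt L,$$

that is, $e^x\le C$. For a large enough constant $x$ this is false. Hence $\ell_T>d\ge\Psi_0(T)-x/D-C$.

**Part (b).** For each $T\in\mathcal H_N$, take $b=L+\log L-x$ and define $d=d_T$ as in (a). Let $\mathcal G$ be the set of these horizons with $\ell_T\le d_T$, and apply Lemma 1 to $\bigcup_{T\in\mathcal G}\mathcal I(T,d_T)$ with $H=2^{2N}$.

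Intervals from different horizons are disjoint, so (B6) still holds. Since $L\asymp N$, we may take $\eta=c/\sqrt N$ in (A1). Each $T\in\mathcal G$ contributes at least $cT\sqrt L\,e^{-b}\ge ce^x/\sqrt N$ to the left side. Therefore $\mathcal G$ has at most $Ce^{-x}N$ elements. Choose $x$ with $Ce^{-x}\le\alpha$, and note that $d_T\ge\Psi_1(T)-x/D-C$.

**Part (c).** Take $b,d,\lambda$ as in (B4), with $y$ negative and large in absolute value, so that $\lambda$ is large. By (B5) we may take $\pi=c\lambda T^{-q}\ge4\delta_{\mathrm D}$. By (B4) and (B6) with $\theta=\gamma$, we have $M_I\le C\lambda T^{1+p-2q}$. If $\ell_T\le d$, then (A2) gives

$$c\lambda^{-1}T^{2q-p}\le C\lambda^{-2}T^{2q-p}.$$

This fails once $\lambda$ is a large enough constant, so $\ell_T>d\ge\Xi_0(T)+y-1$. ∎

### C. Proof of Theorem 2

Assume $\sigma=1$. The probabilities in (1) are continuous in $\Delta$, so $\ell_T$ is a Borel function of $\Delta$. For each horizon we will choose $u\asymp\sqrt L$ and $v$ with $-u/10\le v\le Cu$. Put

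$$d(\Delta)=\lfloor(u+v)^2/\Delta^2\rfloor,\qquad F_T=\{\Delta\in J:\ell_T\le d(\Delta)\}.$$

Each level set of $d(\cdot)$ in $J$ has length at most $C/L$. Hence $d(\cdot)$ takes at least $cL|F_T|$ values on $F_T$. For each such value $d$, choose $\Delta_d\in F_T$ with $d(\Delta_d)=d$, and include the family $\mathcal I(T,d)$ with $f_I=\mathcal N(\Delta_d,1)$. This gives at least $cTL|F_T|$ intervals, all satisfying the delay hypothesis of Lemma 1.

For $I$ of length $d$, define

$$U_I=d^{-1/2}\sum_{i\in I}X_i,\qquad E_I=\{U_I\le u\},\qquad Y_I=e^{uU_I/2},\qquad a=\Delta_d\sqrt d.$$

Then $R_I=e^{aU_I-a^2/2}$ and $u+v-C/u\le a\le u+v$. For large $T$ it follows that

$$a\ge7u/8,\qquad\mathbb P_I(E_I)=Q(a-u)\ge Q(v),\qquad\varphi(a-u)\le C\varphi(v).$$

**The second moment.** Let $I'$ have length $d'$ and meet $I$. Under $\mathbb P_\infty$, the variables $U_I,U_{I'}$ are jointly normal, with unit variances and correlation $r=\#(I\cap I')/\sqrt{dd'}\in(0,1]$. The contribution of $I'$ to $M_I$ is

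$$\int_{-\infty}^u\varphi(s)\exp\Big(2as-a^2-\frac{u(1-r)s}2+\frac{u^2(1-r^2)}8\Big)ds.$$

On this range the logarithmic derivative of the integrand is at least $2a-3u/2\ge u/4$. The integral is therefore at most $4/u$ times the integrand at $s=u$, and so at most

$$\frac4u\,\frac{\varphi(a-u)^2}{\varphi(u)}\,e^{-u^2(1-r)/4}.$$

Suppose the two endpoints of $I'$ differ from those of $I$ by $i$ and $k$. The arithmetic–geometric mean inequality gives

$$1-r\ge\frac12\Big(\frac{\#(I\setminus I')}d+\frac{\#(I'\setminus I)}{d'}\Big)\ge\frac{c(|i|+|k|)}L.$$

Since $u^2\asymp L$, the sum of $e^{-u^2(1-r)/4}$ over all $I'$ is bounded by a constant. Thus $M_I\le Ce^{u^2/2-v^2}/\sqrt L$, and

$$\sum_I\frac1{M_I}\ge cTL^{3/2}e^{v^2-u^2/2}|F_T|.\tag{C1}$$

**Part (a).** Take $u^2/2=L+\log L-x$ with $x>0$, and $v=z-1/u$. Then $Q(v)\ge\varepsilon+c/\sqrt L$. Comparing (C1) with (A1) gives $ce^x\sqrt L\,|F_T|\le C\sqrt L$, so $|F_T|\le Ce^{-x}$. Also

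$$d(\Delta)=\Gamma(u^2/2)+O(1)\ge\Psi_1(T)-C(1+x).$$

Choose $x$ with $Ce^{-x}\le\alpha$.

**Part (b).** For each $T\in\mathcal H_N$, take $u^2/2=L+2\log L-x$ and $v=z-1/u$, so that $d(\Delta)\ge\Psi_2(T)-C(1+x)$. Apply Lemma 1 to the union of the families. Intervals from different horizons are disjoint, so (C1) and (A1) give

$$\frac{ce^x}{\sqrt N}\sum_{T\in\mathcal H_N}|F_T|\le C\sqrt N.$$

A large constant $x$ proves the first claim. By Fatou's lemma, the set of $\Delta\in J$ with $\ell_T-\Psi_2(T)\to-\infty$ then has measure at most $\alpha$. Since $\alpha$ and $J$ are arbitrary, the second claim follows.

**Part (c).** Take $u^2/2=(1+p)L+\frac12\log L-x$, and define $v$ by $Q(v)=4T^{-q}$. Since $Q(v)\asymp\varphi(v)/v$, we have $v^2=2qL-\log L+O(1)$. Now (C1) and (A2) give

$$ce^xT^{2q-p}|F_T|\le CT^{2q-p}.$$

By (4), $d(\Delta)\ge\Xi_1(T)-C(1+x)$. Choosing $x$ large completes the proof. ∎

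### D. Proof of Lemma 2

Let $a_i=\mathbb P_\infty(\tau>t_i)$ and $r_i=s_i/\max\{s_i,\hat a_i\}$. Under $\mathbb P_\infty$, the estimate $\hat a_i$ is the average of $t_i-1$ independent Bernoulli$(a_i)$ variables, and it is independent of $\{\tau>t_i\}$.

The test survives time $t_{i+1}$ exactly when it survives time $t_i$, the coin in step 2 lets it continue, and no $B_n$ with $t_i<n\le t_{i+1}$ occurs. By (6),

$$|a_{i+1}-a_i\mathbb E_\infty r_i|\le A/\sqrt{\log t_i}.$$

The map $a\mapsto s_i/\max\{s_i,a\}$ is $(1/s_i)$-Lipschitz, and $\min\{a_i,s_i\}=a_is_i/\max\{s_i,a_i\}$. Hence

$$|a_i\mathbb E_\infty r_i-\min\{a_i,s_i\}|\le\frac{\mathbb E_\infty|\hat a_i-a_i|}{s_i}\le\frac1{(1-\delta_{\mathrm F})\sqrt{t_i-1}}.$$

Since $t_i-1\ge\log t_i$, the two bounds give $|a_{i+1}-\min\{a_i,s_i\}|\le e_i$.

We have $a_0=1\ge s_0$ and $s_{i+1}=s_i-e_i$. By induction, $a_i\ge s_i>1-\delta_{\mathrm F}$ for all $i$, which proves the first claim.

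Since $e_{i+1}=e_i/\sqrt2$, we also have $a_{i+1}\le s_i+e_i\le1-\delta_{\mathrm F}+5e_i$. If $t_{i+1}\le t<t_{i+2}$, then $\mathbb P_\infty(\tau>t)\le a_{i+1}$ and $\log t\le4\log t_i$. This proves the second claim. ∎

### E. Proof of Theorem 3

**False alarms in (a) and (b).** The thresholds (7) and (8) are nondecreasing and lie between $\log n$ and $3\log n$ on the range where they are used. For either value of $j$, suppose that

$$\mathbb P_\infty(B_n)\le Cb_n^{\,j-1/2}e^{-b_n}.\tag{E1}$$

The right side is at most $C/(n\log^{3/2}n)$ when $b_n$ equals (7). It is at most $C/(T\sqrt L)$ when $b_n=L+j\log L$, which is used for at most $T$ values of $n$, all in $[T]$. Summing over $n>t$ shows that (E1) implies (6), with $A$ independent of $T$.

Given $y>0$, take $t_0$ so large that $w_n$ is nondecreasing and $b_n/(2D)\le w_n\le n/2$ for $n>t_0$. Then (B2) with $\theta=1$ gives (E1) with $j=0$. The resulting $A$ does not depend on $y$ or $t_0$. After enlarging $t_0$ if necessary, Lemma 2 applies.

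**Late detection in (a) and (b).** Let $d=w_T$. By (2), this is at most $\Psi_0(T)+y+2$ in (a) and at most $\Psi_1(T)+y+2$ in (b).

First let $t_1<\nu\le T-d$. As $n$ runs from $t_0+1$ to $T$, the integer $n-w_n+1$ increases by at most one per step. It starts below $\nu$ and ends above $\nu$, so it equals $\nu$ for some $n$. For this $n$ we have $w_n\le d$ and $\nu\le n\le2\nu$. Therefore

$$\begin{aligned}\mathbb P_\nu(\tau\ge\nu+d)&\le\mathbb P_\nu(\tau\ge\nu,B_n^c)\\&\overset{(a)}=\mathbb P_\infty(\tau>\nu-1)\,\mathbb P_{f_1}(S_{w_n}\le b_n)\\&\overset{(b)}\le\Big(1-\delta_{\mathrm F}+\frac C{\sqrt{b_n}}\Big)\Big(\varepsilon-\frac{c_0y-C}{\sqrt{b_n}}\Big),\end{aligned}$$

where (a) uses independence and (b) uses Lemma 2 and (B3). Choose $y$ large, and then $t_0$ large enough for (B3) to apply. The product is then at most $(1-\delta_{\mathrm F})\varepsilon=\delta_{\mathrm D}$.

Now let $\nu\le t_1$. Choose $k$ with $\varepsilon^k\le\delta_{\mathrm D}$, and choose $k$ disjoint windows of the form (9) lying after $t_1$. For large $T$ these can be chosen independently of $T$, and they end before time $d$. By (B3), each fails to trigger with probability at most $\varepsilon$, independently of the others. Hence $\mathbb P_\nu(\tau\ge\nu+d)\le\delta_{\mathrm D}$ in this case too.

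**Part (c).** By (B5) and a union bound, the false alarm probability is at most $C\lambda T^{-p}$. Using the window that starts at $\nu$, the late detection probability is at most $C\lambda T^{-q}$. Since $\lambda=e^{y\psi(\gamma)}$ and $\psi(\gamma)<0$, a large constant $y$ gives $C\lambda\le1$. ∎

### F. Proof of Lemma 3

All constants in this proof are absolute. Let $\xi=\xi_n$ and $S=\xi_{k+1}+\dots+\xi_n$. We first show that for all $\lambda>0$ and all real $s$,

$$\mathbb P(S\ge s)\le\frac{Ce^{C\lambda^2}}{\lambda\sqrt w}\,e^{-\lambda s+w\lambda^2/2}.\tag{F1}$$

Define $\rho\ge0$ by $\mathbb Ee^{\lambda\xi}=e^{(\lambda^2-\rho^2)/2}$. Let $\tilde{\mathbb E}$ denote expectation after tilting each summand by $e^{\lambda\xi_i}$. Then

$$\mathbb P(S\ge s)=e^{-\lambda s+w\lambda^2/2}\,e^{-w\rho^2/2}\,\tilde{\mathbb E}[e^{-\lambda(S-s)};S\ge s].\tag{F2}$$

If $\rho\ge\lambda/2$, then $e^{-w\rho^2/2}\le e^{-w\lambda^2/8}\le2/(\lambda\sqrt w)$, and (F1) follows.

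Suppose instead that $\rho<\lambda/2$. We show that the tilted variance cannot be too small. Sub-Gaussianity gives

$$\tilde{\mathbb E}e^{t(\xi-\lambda)}\le e^{(t^2+\rho^2)/2}\qquad(t\in\mathbb R),$$

with equality at $t=-\lambda$. Let $a=\tilde{\mathbb E}\xi-\lambda$. Jensen's inequality at $t=a$ gives $|a|\le\rho$. The centered variable $\zeta=\xi-\lambda-a$ therefore satisfies

$$\tilde{\mathbb E}e^{t\zeta}\le e^{(|t|+\lambda)^2/2},\qquad\tilde{\mathbb E}e^{-\lambda\zeta}\ge e^{(\lambda-\rho)^2/2}\ge1+\lambda^2/8.$$

By the first bound, $\tilde{\mathbb E}|\zeta|^3$ and $\tilde{\mathbb E}[\zeta^2e^{2\lambda|\zeta|}]$ are at most $Ce^{C\lambda^2}$. By the second bound, the inequality $e^t\le1+t+t^2e^{|t|}/2$, and Cauchy–Schwarz,

$$\frac14\le\tilde{\mathbb E}[\zeta^2e^{\lambda|\zeta|}]\le\big(\tilde{\mathbb E}\zeta^2\big)^{1/2}\big(\tilde{\mathbb E}[\zeta^2e^{2\lambda|\zeta|}]\big)^{1/2}.$$

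Thus $\tilde{\mathbb E}\zeta^2\ge ce^{-C\lambda^2}$. By Berry–Esseen, the tilted probability that $S$ lies in any interval of length $1/\lambda$ is at most $Ce^{C\lambda^2}/(\lambda\sqrt w)$. Summing over such intervals in (F2) proves (F1).

Now put $v=wn/k=w+w^2/k$, so that $w\le v\le2w$. The upper-tail event in the lemma is $\{S\ge u\sqrt v+w\bar\xi_{1:k}\}$. Apply (F1) conditionally on $\bar\xi_{1:k}$, and use $\mathbb Ee^{-\lambda w\bar\xi_{1:k}}\le e^{\lambda^2w^2/(2k)}$. The probability of this event is at most

$$\frac{Ce^{C\lambda^2}}{\lambda\sqrt w}\,e^{-\lambda u\sqrt v+\lambda^2v/2}.$$

Take $\lambda=u/\sqrt v$, for which $\lambda\sqrt w\ge u/\sqrt2$ and $\lambda^2\le u^2/w$. The lower tail follows by changing signs. ∎

### G. Proof of Theorem 4

Assume $\sigma=1$.

**False alarms.** Write $b=b_n$ and suppose $\sqrt b\ge4A_0$. For a window $w$ in (10), put $s=w/b$ and $u^2/2=b+s+s^{-2}$. Since $w\ge4A_0$,

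$$-\frac{u^2}2+\frac{A_0u^2}w\le-b-s-\frac1{2s^2}+\frac{2A_0}s+1\le-b-s+2A_0^2+1.$$

By Lemma 3 and a union bound, for every sub-Gaussian $f_0$,

$$\mathbb P_\infty(B_n)\le\frac{Ce^{-b}}{\sqrt b}\sum_{w\ge1}e^{-w/b}\le C\sqrt b\,e^{-b},\tag{G1}$$

with $C$ absolute. This is the rate found for Gaussian data by Siegmund and Venkatraman (1995).

Inequality (G1) is (E1) with $j=1$. Hence (6) holds with an absolute constant $A$, and Lemma 2 proves the false alarm claims in (a) and (b).

In (c), for large $T$, (G1) gives

$$\sum_{n\le T}\mathbb P_\infty(B_n)\le Ce^{-x}T^{-p}\sum_{n\le T}\big(T^{-1}+n^{-2}\big)\le T^{-p}$$

once $x$ is large enough in terms of $p$. We fix this $x$ and allow the constants below to depend on it.

**Late detection in (a) and (b).** By symmetry assume $\mu_1>\mu_0$. The assumption on the levels means that $z>0$. For a constant $y>0$, let $d=\lceil\Gamma(b_T)+y\rceil$. This is at most $\Psi_1(T)+y+2$ in (a) and at most $\Psi_2(T)+y+2$ in (b).

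Fix $\nu\in[m+1,T-d]$ and put

$$b=b_\nu,\qquad w=\lceil\Gamma(b)+y\rceil\le d,\qquad n=\nu+w-1.$$

Take $m$ larger than a constant depending on $J$, $y$ and the levels. Then $\nu>t_1$, $b\le b_n\le b+1$ and $w\asymp b$. So $w$ is one of the windows in (10), and its threshold is at most $b+C$. On $B_n^c$ we have

$$\sqrt w\,(\hat\mu_{\nu:n}-\hat\mu_{1:\nu-1})\le\sqrt{\frac{2(b+C)n}{\nu-1}}\le\sqrt{2b}+\frac C{\sqrt b}.$$

On the other hand, $\Delta^2w\ge2b+2z\sqrt{2b}+\Delta^2y$, so

$$\Delta\sqrt w\ge\sqrt{2b}+z+\frac{cy-C}{\sqrt b}.$$

By Chebyshev's inequality, $|\hat\mu_{1:\nu-1}-\mu_0|\le\nu^{-1/4}$ outside an event of probability at most $2\nu^{-1/2}$. Also $\sqrt w\,\nu^{-1/4}\le b^{-1/2}$ for large $\nu$. Outside that event, $B_n^c$ therefore implies

$$U:=\frac1{\sqrt w}\sum_{i=\nu}^n(X_i-\mu_1)\le-t,\qquad t=z+\frac{cy-C}{\sqrt b}.$$

Take $y$ large enough that $t\ge z$. Let $s^2\le1$ be the variance of $f_1$. If $s^2\le\varepsilon z^2/2$, Chebyshev's inequality gives $\mathbb P_\nu(U\le-t)\le\varepsilon/2$. Otherwise, since sub-Gaussianity bounds the third moment, Berry–Esseen gives

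$$\mathbb P_\nu(U\le-t)\le Q(t/s)+C/\sqrt b\le Q(t)+C/\sqrt b.$$

In both cases the probability is at most $\varepsilon-(cy-C)/\sqrt b$ for large $\nu$. Since $U$ is independent of $\{\tau\ge\nu\}$, Lemma 2 gives

$$\mathbb P_\nu(\tau\ge\nu+d)\le\Big(1-\delta_{\mathrm F}+\frac C{\sqrt b}\Big)\Big(\varepsilon-\frac{cy-C}{\sqrt b}\Big)+\frac2{\sqrt\nu}.$$

This is at most $\delta_{\mathrm D}$ when $y$, and then the lower bound on $m$, are large enough constants.

**Late detection in (c).** Put

$$u_0=\sqrt{2(1+p)L+\log L},\qquad v_0=\sqrt{2qL-\log L},\qquad d=\lceil(u_0+v_0)^2/\Delta^2+y\rceil.$$

For large $T$ we have $\Delta\sqrt d\ge u_0+v_0+cy/\sqrt L$, and (4) gives $d\le\Xi_1(T)+y+2$.

Fix $\nu\in[m+1,T-d]$, and let $k=\nu-1$ and $n=k+d$. If $m/L$ is large enough, then $d\le k$. Since $d\asymp b_n\asymp L$, the window $d$ appears in (10), with threshold at most $b_n+C$. Let $\xi_i$ be the observations minus their means. On $B_n^c$, the triangle inequality gives

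$$\sqrt{kd/n}\,|\bar\xi_{k+1:n}-\bar\xi_{1:k}|\ge\frac{\Delta\sqrt d}{\sqrt{1+d/k}}-\sqrt{2b_n}-\frac C{\sqrt L}.\tag{G2}$$

If $k\ge L^2$, then $d/k\le C/L$ and $\sqrt{2b_n}\le u_0+C/\sqrt L$. The right side of (G2) is then at least

$$u:=v_0+(cy-C)/\sqrt L.$$

If $m\le k<L^2$, then $b_n=pL+O(\log L)$. The right side of (G2) is then at least

$$\sqrt{2L}\,\Big(\frac{\sqrt{1+p}+\sqrt q}{\sqrt{1+CL/m}}-\sqrt p-o(1)\Big).$$

When $m/L$ exceeds a large enough constant, this is at least $v_0+c\sqrt L$, which exceeds $u$ for large $T$.

In both cases Lemma 3 applies with this $u$. Since $u\asymp\sqrt L$ and $u^2/d\le C$,

$$\mathbb P_\nu(\tau\ge\nu+d)\le\frac C{\sqrt L}\,e^{-v_0^2/2-cy}=Ce^{-cy}\,T^{-q}.$$

A large constant $y$ makes this at most $\delta_{\mathrm D}$. ∎
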